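# Approximation Properties of Dikin's Affine Scaling Algorithm for Nonconvex Quadratic Minimization over a Box

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how close to globally optimal Dikin's affine scaling algorithm gets on a nonconvex quadratic program over a bounded box in $\Re^n$. The algorithm starts at the center and uses a fixed radius and a bounded line search. The known guarantee has order $1/n$ and comes from the first iteration alone. We show that, as a fraction of the range of the objective, the worst-case guarantee after $k$ iterations has exact order $\min\{k,\sqrt n\}/n$. As a fraction of the decrease available from the center, the guarantee for the limit depends on the Hessian. Its order is exactly $n^{-1/2}$ for concave and for bilinear objectives, between $n^{-3/4}$ and $n^{-9/14}$ for nonpositive diagonals, and between $(\log n)/n$ and $(\log n)^2/n$ in general. The examples for the limit persist under small perturbations of the data, and the last one needs only one negative eigenvalue.

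**Key words.** Nonconvex quadratic minimization, affine-scaling algorithm, box constraints, approximation ratio, worst-case analysis.

## 1 Introduction

We consider the box-constrained quadratic program (QP)

$$\min\quad f(x)\doteq \tfrac12x^TQx+c^Tx\quad\text{subject to}\quad x\in\mathcal B\doteq[-1,1]^n, \tag{1}$$

where $Q$ is symmetric and may be indefinite. Any bounded box takes this form after a shift and a scaling of the variables, and these operations do not affect the algorithm below.

The affine-scaling (AS) algorithm is due to Dikin [7] and was developed for QP by Ye and Tse [21] and Ye [19]. We take the version analyzed by Tseng [16] and start it, as he does in his experiments, at the center of the box. Fix $\beta\in(0,1)$ and $\bar t\in[1,\infty)$, and let

$$x^0\doteq0,\qquad x^{k+1}\doteq x^k+t_kd^k. \tag{2}$$

With $s^k_j\doteq1-|x_j^k|$, $S^k\doteq\operatorname{diag}[s^k_j]$ and $\|d\|_k\doteq\|(S^k)^{-1}d\|$, the direction $d^k$ is a global solution of

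$$\min\quad f(x^k+d)\quad\text{subject to}\quad\|d\|_k\le\beta. \tag{3}$$

The stepsize $t_k$ minimizes $f(x^k+td^k)$ over the interval

$$1\le t\le\min\left\{\bar t,\ \beta\sup\{t':x^k+t'd^k\in\mathcal B\}\right\}. \tag{4}$$

The choice $\bar t=1$ gives the classical short-step method. A *run* is a sequence generated in this way, with ties broken arbitrarily.

Convergence of the AS algorithm has been studied for convex QP [11, 15] and for nonconvex QP [4, 16, 19]. Tseng [16] shows that, on a box, the iterates converge to a point satisfying 1st-order and weak 2nd-order optimality conditions if $Q$ satisfies a rank dominance condition. The condition covers four classes of $Q$: positive semidefinite, negative semidefinite, with negative diagonal, and nondegenerate (all principal submatrices nonsingular). The limit need not be a local minimizer [17], and the complexity of finding local solutions is studied in [2, 8].

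These results leave open how good the limit is globally. Let $f_{\min}$ and $f_{\max}$ be the extreme values of $f$ on $\mathcal B$, let $f(x^\infty)$ stand for $\lim_kf(x^k)$, and define, for $1\le k\le\infty$,

$$\rho_k\doteq\frac{f_{\max}-f(x^k)}{f_{\max}-f_{\min}},\qquad \gamma_k\doteq\frac{f(x^0)-f(x^k)}{f(x^0)-f_{\min}}. \tag{5}$$

We assume that the denominator in use is positive. Both ratios are nondecreasing in $k$, and $\gamma_k\le\rho_k\le1$. In the usual terminology [18, 20], $x^k$ is a $(1-\rho_k)$-approximate solution. Local optimality alone gives no positive lower bound on either ratio. For example, $x=1$ is a strict local minimizer of $-(x-1+\epsilon)^2$ on $[-1,1]$, and its value is within $\epsilon^2$ of the maximum. A guarantee must therefore come from the path that the algorithm takes.

The known guarantees use a single ellipsoid. They begin with Ye's bound of order $1/n^2$ for polytopes [19]. For a box, Fu, Luo and Ye [9] obtain order $1/n$, which in our notation reads $\gamma_1\ge\beta^2/n$; see also [22]. We know of no earlier work on whether the later iterations improve this order.

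We show that each iteration is worth a further $1/n$, up to a horizon. The worst-case order of $\rho_k$ is exactly $\min\{k,\sqrt n\}/n$ (Theorems 1 and 3). For $\gamma_k$ the horizon depends on $Q$. The resulting bounds on the worst case of the limit are as follows, up to constants depending on $\beta$ and $\bar t$.

| Ratio | Class of $Q$ | At least | At most | Theorems |
|---|---|---|---|---|
| $\rho_\infty$ | all | $n^{-1/2}$ | $n^{-1/2}$ | 1, 3 |
| $\gamma_\infty$ | negative semidefinite; bilinear | $n^{-1/2}$ | $n^{-1/2}$ | 2, 3 |
| $\gamma_\infty$ | zero or negative diagonal | $n^{-3/4}$ | $n^{-9/14}$ | 2, 4 |
| $\gamma_\infty$ | all; nondegenerate | $(\log n)/n$ | $(\log n)^2/n$ | 2, 5 |

Since $\gamma_\infty=1$ in the convex case, Tseng's four classes share one convergence theorem but have four different worst-case orders. The bounds in the last two rows do not match exactly. Our constants are crude, and the results concern growth in $n$.

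Semidefinite relaxation, which solves a problem in $n^2$ variables, has better guarantees. It gives a constant in the measure $\rho$ [20], a constant in the measure $\gamma$ for concave and bilinear objectives [3, 14], and order $1/\log n$ in the measure $\gamma$ in general [5, 13]. Our examples show that the AS algorithm cannot match any of these.

Throughout, $\|\cdot\|$ is the 2-norm, $e$ is the vector of ones, and $\doteq$ marks a definition. We write $q(x)\doteq\frac12x^TQx$ and $\Delta_k\doteq f(x^0)-f(x^k)=-f(x^k)$. For $P\succeq0$, $\|z\|_P\doteq(z^TPz)^{1/2}$. The letters $C,C',\dots$ denote positive constants that depend only on $\beta$ and $\bar t$, and "large" means larger than such a constant.

## 2 Basic Properties

In this section we show that, after $k$ iterations, the algorithm has examined the curvature of $f$ on all but $O(k^2)$ coordinates. By the optimality conditions for (3) (see [6, Section 7.2]), there is a $\lambda_k\ge0$ with

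$$P^k\doteq Q+\lambda_k(S^k)^{-2}\succeq0,\qquad P^kd^k=-\nabla f(x^k),\qquad\lambda_k(\|d^k\|_k-\beta)=0. \tag{6}$$

The first lemma collects standard consequences; compare [16, Section 2] and [19].

**Lemma 1** *For every $k$:*

*(a) $\Delta_{k+1}-\Delta_k\ge\frac12\lambda_k\beta^2+\frac12(d^k)^TP^kd^k$.*

*(b) $f(x)\ge f(x^{k+1})-\frac12\lambda_k\|x-x^k\|_k^2$ for all $x$.*

*(c) $\|x^{k+1}-x^k\|\le\|x^{k+1}-x^k\|_k\le\bar t$, and $s_j^{k+1}\ge(1-\beta)s_j^k$ for all $j$.*

*(d) $f\le f(x^k)$ on the segment from $x^k$ to $x^{k+1}$.*

**Proof.** By (6), $f(x^k)-f(x^k+d^k)$ equals the right side of (a). Also $f(x^{k+1})\le f(x^k+d^k)$, which proves (a). The function $f(x)+\frac12\lambda_k\|x-x^k\|_k^2$ is convex and is minimized at $x^k+d^k$, which proves (b). Part (c) follows from (3) and (4). Finally, the quadratic $t\mapsto f(x^k+td^k)$ has nonpositive slope at $0$ and is no larger at $t_k$ than at $0$, which proves (d). ■

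For $k\ge1$, define

$$M_k\doteq\{j:|x_j^i|>\tfrac12\text{ for some }i<k\},\qquad\mu_k\doteq\min\{\lambda_i:\lfloor k/2\rfloor\le i<k\}.$$

The sets $M_k$ increase with $k$, and $M_1=\emptyset$.

**Lemma 2** *For every $k\ge1$:*

*(a) $|M_k|\le4\bar t^2k^2$.*

*(b) $z^TQz\ge-4\mu_k\|z\|^2$ whenever $z$ vanishes on $M_k$.*

*(c) $k\mu_k\le4\Delta_k/\beta^2$. If $K$ is a power of 2, then $\sum_{k=1,2,4,\dots,K}k\mu_k\le4\Delta_K/\beta^2$.*

**Proof.** The vector with components $\sum_{i<k}|x_j^{i+1}-x_j^i|$ has norm at most $k\bar t$, and its components in $M_k$ exceed $\frac12$. This proves (a). For (b), choose $i<k$ with $\lambda_i=\mu_k$, and use $P^i\succeq0$ together with $s^i_j\ge\frac12$ for $j\notin M_k$. The minimum defining $\mu_k$ has at least $k/2$ terms, so Lemma 1(a) gives $k\mu_k\le4(\Delta_k-\Delta_{\lfloor k/2\rfloor})/\beta^2$. This implies (c). ■

The next lemma removes the linear term from the analysis. Let $\Gamma\doteq-\min_{\mathcal B}q\ge0$.

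**Lemma 3** *If $1\le K\le\sqrt n$, then*

$$-f_{\min}\le\Gamma+\frac2\beta\,\frac nK\,\Delta_K.$$

**Proof.** We have $P^0=Q+\lambda_0I$ and $c=-P^0d^0$. Let $a\doteq(d^0)^TP^0d^0$. Lemma 1(a) gives $a+\lambda_0\beta^2\le2\Delta_1$, and hence $\sqrt{a\lambda_0}\le\Delta_1/\beta$. For $x\in\mathcal B$, let $q_+\doteq\max\{q(x),0\}$. The Cauchy–Schwarz inequality for $P^0$ gives

$$|c^Tx|\le\sqrt a\,\sqrt{2q_++\lambda_0n}\le q_++\frac a2+\sqrt{a\lambda_0n}.$$

Thus $f(x)\ge-\Gamma-(1+\sqrt n/\beta)\Delta_1$. Now use $\Delta_1\le\Delta_K$ and $1\le\sqrt n\le n/K$. ■

## 3 Guarantee Relative to the Range

In this section we improve the one-step bound on $\rho$ by a factor of order $\sqrt n$, with no assumption on $Q$. The proof splits a point according to the times at which its coordinates enter $M_k$. The parallelogram law controls the interaction between the pieces.

**Theorem 1** *For every problem (1), every run, and $1\le k\le\infty$,*

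$$\rho_k\ \ge\ \frac{\beta^2}{4200\,\bar t^2}\cdot\frac{\min\{k,\sqrt n\}}n.$$

**Proof.** Let $K$ be the largest power of 4 not exceeding $\min\{k,\sqrt n\}$, and let $L\doteq\bar t^2/\beta^2$. On $\mathcal B$ we have $q(x)=\frac12(f(x)+f(-x))\le f_{\max}$, and $f_{\max}\ge0$. Let

$$\Gamma_i\doteq\max\{-q(z):z\in\mathcal B,\ z_j=0\ \forall j\notin M_i\}.$$

Take any $z\in\mathcal B$ and write $z=z'+z''$, where $z'$ is supported in $M_i$ and $z''$ vanishes on $M_i$. Then $z'-z''\in\mathcal B$, so Lemma 2(b) gives

$$-q(z)=-2q(z')-2q(z'')+q(z'-z'')\le2\Gamma_i+4\mu_i\|z\|^2+f_{\max}. \tag{7}$$

If $z$ is supported in $M_{4i}$, then $\|z\|^2\le64\bar t^2i^2$. For $i\le K$, (7) and Lemma 2(c) therefore yield

$$\Gamma_{4i}\le2\Gamma_i+iA,\qquad A\doteq1024L\Delta_K+f_{\max}.$$

Since $\Gamma_1=0$, induction gives $\Gamma_i\le iA/2$ for $i=1,4,16,\dots,K$.

Now apply (7) with $i=K$ to a minimizer of $q$ on $\mathcal B$. Since $1\le K\le n/K$,

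$$\Gamma\le KA+\frac{16n\Delta_K}{\beta^2K}+f_{\max}\le\frac nK\,(1040L\Delta_K+2f_{\max}).$$

By Lemma 3,

$$f_{\max}-f_{\min}\le\frac nK\,(1042L\Delta_K+3f_{\max})\le1042L\,\frac nK\,\bigl(f_{\max}-f(x^K)\bigr).$$

The claim follows from $\rho_k\ge\rho_K$ and $4K\ge\min\{k,\sqrt n\}$. ■

## 4 Guarantee Relative to the Initial Gap

In this section we bound $\gamma_k$. This measure is more demanding, because it gives no credit for a large $f_{\max}$.

We call $Q$ *negatively dominant* if the spectral norm of every principal submatrix equals minus its smallest eigenvalue. This holds in each of the following cases:

- $Q\preceq0$.
- $q$ is bilinear in two disjoint groups of variables, since every principal submatrix then has a symmetric spectrum.
- All entries of $Q$ are nonpositive, by the Perron–Frobenius theorem.

**Theorem 2** *There is a constant $C$ such that every run satisfies*

$$\gamma_k\ \ge\ \frac{\min\{k,H\}}{Cn},\qquad1\le k\le\infty,$$

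*where*

*(a) $H=\sqrt n$ if $Q$ is negatively dominant;*

*(b) $H=n^{1/4}$ if $Q_{jj}\le0$ for all $j$;*

*(c) $H=\log n$ for arbitrary $Q$.*

**Proof.** We treat (a) and (b) together. Let $K$ be the largest power of 2 not exceeding $\min\{k,H\}$. Let $z$ minimize $q$ on $\mathcal B$, and obtain $z^i$ from $z$ by setting the coordinates in $M_i$ to zero. We claim that, for $i=1,2,4,\dots,K/2$,

$$q(z^i)<0\quad\Longrightarrow\quad q(z^{2i})-q(z^i)\le160\,\bar t^4\,\frac nK\,i\mu_i. \tag{8}$$

The vector $y\doteq z^i-z^{2i}$ has at most $\nu\doteq16\bar t^2i^2$ nonzero components. All of $y$, $z^i$ and $z^{2i}$ are supported in the complement $J$ of $M_i$. We may assume $J\ne\emptyset$.

In case (a), Lemma 2(b) shows that the principal submatrix $Q_{JJ}$ has norm at most $4\mu_i$. Hence

$$q(z^{2i})-q(z^i)=-\tfrac12y^TQ(z^i+z^{2i})\le16\,\bar t\sqrt n\,i\mu_i.$$

This implies (8), because $\sqrt n\le n/K$.

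In case (b), the matrix $P\doteq Q_{JJ}+4\mu_iI$ is positive semidefinite, and its diagonal entries are at most $4\mu_i$. The triangle inequality gives $\|y\|_P\le2\nu\sqrt{\mu_i}$. Also $\|z^i\|_P\le2\sqrt{\mu_in}$, since $q(z^i)<0$. Using $y^Tz^i=\|y\|^2$, we obtain

$$q(z^{2i})-q(z^i)=-y^TPz^i+\tfrac12\|y\|_P^2+2\mu_i\|y\|^2\le4\mu_i\nu(\sqrt n+\nu).$$

Here $\nu\le8\bar t^2Ki$, $\nu\le4\bar t^2\sqrt n$ and $K\sqrt n\le n/K$. So (8) holds again.

Let $K'$ be the first of $1,2,4,\dots,K$ with $q(z^{K'})\ge0$, and let $K'=K$ if there is none. In either case $q(z^{K'})\ge-2\mu_Kn$, by Lemma 2(b). Summing (8) over $i<K'$ and using Lemma 2(c) gives

$$\Gamma=-q(z^1)\le160\,\bar t^4\,\frac nK\sum_{i=1,2,4,\dots,K}i\mu_i\le\frac{640\,\bar t^4}{\beta^2}\,\frac nK\,\Delta_K.$$

Parts (a) and (b) now follow from Lemma 3.

For (c), let

$$K\doteq\min\left\{k,\ \max\left\{1,\left\lfloor\frac{\log n}{2\log(2/(1-\beta))}\right\rfloor\right\}\right\}.$$

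We claim that $\sum_j(s_j^i)^{-2}\le8\bar t^2n$ for $i<K$. This is clear if $K=1$. Otherwise Lemmas 1(c) and 2(a) bound the sum by $4n+4\bar t^2K^2(1-\beta)^{-2K}$, and $K^2(1-\beta)^{-2K}\le n$.

Apply Lemma 1(b) to a global minimizer, at an index $i<K$ with $\lambda_i=\mu_K$. This gives

$$-f_{\min}\le\Delta_K+16\bar t^2n\mu_K\le\frac{65\,\bar t^2}{\beta^2}\,\frac nK\,\Delta_K,$$

which proves (c). ■

## 5 Worst-Case Examples: Structured Hessians

In this section we construct problems on which the algorithm behaves exactly as it would on a linear program, and so overlooks the curvature of $f$.

It is convenient to allow a constraint $x\in\mathcal U$, where $\mathcal U$ is a subspace. The *algorithm on $\mathcal U$* adds the constraint $d\in\mathcal U$ to (3). For a linear objective $c^Tx$ that is nonconstant on a subspace $\mathcal V$, the run on $\mathcal V$ is unique. Its directions $d^k\in\mathcal V$ are determined by

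$$c+\lambda_k(S^k)^{-2}d^k\perp\mathcal V,\qquad\|d^k\|_k=\beta,\qquad\lambda_k>0, \tag{9}$$

and $t_k$ is the right endpoint in (4). The objective decreases by $t_k\lambda_k\beta^2$ in iteration $k$, so $\lambda_k\to0$.

**Lemma 4** *Let $\mathcal V\subseteq\mathcal U$ and $Q\mathcal V=\{0\}$, and let $\{x^k\}$ be the run for $c^Tx$ on $\mathcal V$. Let $K\le\infty$. Suppose that, for all $k<K$, the vector $c+\lambda_k(S^k)^{-2}d^k$ is orthogonal to $\mathcal U$ and $Q+\lambda_k(S^k)^{-2}$ is positive definite on $\mathcal U$. Then the first $K$ subproblems and line searches for $f$ on $\mathcal U$ have unique solutions, and they produce the same iterates.*

**Proof.** Since $Qx^k=Qd^k=0$, the direction $d^k$ is the unique minimizer over $\mathcal U$ of the strictly convex function $f(x^k+d)+\frac12\lambda_k\|d\|_k^2$. As $\|d^k\|_k=\beta$, it is the unique solution of the subproblem. Along $d^k$, the function $f$ is linear and strictly decreasing. ■

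The next lemma replaces the subspace constraint by a penalty. It also shows that the examples do not depend on exact symmetry. Let $Z$ be the orthogonal projector onto $\mathcal U^\perp$, so that $Z=0$ when $\mathcal U=\Re^n$.

**Lemma 5** *Suppose that all subproblems and line searches for $f$ on $\mathcal U$ have unique solutions, and that the run converges to a strict local minimizer $\bar x$ of $f$ on $\mathcal U\cap\mathcal B$. Then, for every $\epsilon>0$, there are an $\omega>0$ and a neighborhood of $(Q+\omega Z,c)$ such that every run of (2)–(4) with data in this neighborhood has limiting objective value at least $f(\bar x)-\epsilon$.*

**Proof.** Suppose not. Then there are quadratics $g_\nu\to f$, numbers $\omega_\nu\to\infty$, and runs $\{x_\nu^k\}_k$ for

$$f_\nu(x)\doteq g_\nu(x)+\tfrac12\omega_\nu\|Zx\|^2$$

whose limiting values are below $f(\bar x)-\epsilon$.

We show by induction on $k$ that $x_\nu^k\to x^k$ and $\omega_\nu\|Zx^k_\nu\|^2\to0$ as $\nu\to\infty$. This is trivial for $k=0$. Assume it for $k$, and let $y_\nu\doteq x^k_\nu+d^k_\nu$. For $0<\theta<1$, the point $x^k+\theta d^k\in\mathcal U$ eventually lies in the ellipsoid around $x_\nu^k$. Hence $\limsup f_\nu(y_\nu)\le f(x^k+d^k)$. Every cluster point of $\{y_\nu\}$ therefore lies in $\mathcal U$ and in the ellipsoid around $x^k$. Uniqueness then forces $y_\nu\to x^k+d^k$ and $\omega_\nu\|Zy_\nu\|^2\to0$.

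It follows that $f_\nu(x_\nu^k+td_\nu^k)\to f(x^k+td^k)$ uniformly on $[1,\bar t]$. The right endpoint in (4) is continuous in $(x^k,d^k)$, so the stepsizes converge to $t_k$. This completes the induction.

Choose a closed ball $W$ centered at $\bar x$ such that $\bar x$ is the unique minimizer of $f$ on $W\cap\mathcal U\cap\mathcal B$. By compactness, there is a $\delta>0$ such that, for all sufficiently large $\nu$,

$$f_\nu\ge f(\bar x)+\delta\ \text{ on }\partial W\cap\mathcal B,\qquad f_\nu\ge f(\bar x)-\epsilon\ \text{ on }W\cap\mathcal B.$$

Fix $K$ with $x^K$ in the interior of $W$ and $f(x^K)<f(\bar x)+\delta$. The same then holds for $x^K_\nu$ and $f_\nu$ when $\nu$ is sufficiently large. By Lemma 1(d), that run never leaves $W$ afterwards. This is a contradiction. ■

Our first example shows that Theorems 1 and 2(a) are sharp for every $k$.

**Theorem 3** *Let $n\ge4$ and $1\le k\le\infty$. There is a problem (1) with $Q\preceq0$ of rank one for which every run satisfies*

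$$\gamma_k\le\rho_k\le48\,\bar t\,\frac{\min\{k,\sqrt n\}}n.$$

*There is also a problem with $q$ bilinear for which $\gamma_k$ satisfies the same bound. For $k=\infty$, the bounds persist under all sufficiently small perturbations of $(Q,c)$.*

**Proof.** Let $m\doteq\min\{n,2\lceil2\bar t^2k^2\rceil\}$ and $\kappa\doteq\sqrt m/2$. Let $-c$ be the indicator vector of $\{1,\dots,m\}$. Put $\ell\doteq2\lfloor n/4\rfloor\ge n/4$. Let $v$ have entries $1,-1,1,-1,\dots$ on the first $\ell$ coordinates and zeros elsewhere. Let $w$ be the same pattern on the next $\ell$ coordinates. Both are orthogonal to $c$. Take either

$$Q=-\frac\kappa{2\ell}(v+w)(v+w)^T\qquad\text{or}\qquad Q=-\frac\kappa\ell(vw^T+wv^T).$$

In both cases $Qc=0$, $Q\succeq-\kappa I$, and

$$f_{\min}\le f(v+w)=-\kappa\ell\le-n\sqrt m/8.$$

The run for $c^Tx$ on the line spanned by $c$ has $x^i=-\xi_ic$ and $\lambda_i=(1-\xi_i)\sqrt m/\beta$, with $\xi_i\uparrow1$. It satisfies $c+\lambda_i(S^i)^{-2}d^i=0$.

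- If $m=n$, then $\lambda_i(S^i)^{-2}\succ\kappa I$ for all $i$.
- If $m<n$, then $\xi_i\le i\bar t/\sqrt m\le\frac12$ for $i\le k$. So $\lambda_i>\kappa$, and again $\lambda_i(S^i)^{-2}\succ\kappa I$.

By Lemma 4, the first $k$ iterations for $f$ follow this run. Thus $\Delta_k\le m$ and $\gamma_k\le8\sqrt m/n$. For the first choice of $Q$ we also have $f_{\max}\le m$, so $\rho_k\le16\sqrt m/n$. The bounds follow from $\sqrt m\le\min\{3\bar tk,\sqrt n\}$.

For $k=\infty$ the run converges to $e$, which is a strict local minimizer because $\nabla f(e)=-e$. Lemma 5 with $\mathcal U=\Re^n$ gives the last claim. ■

The second example shows that the horizon $\sqrt n$ does not extend to all $Q$ with nonpositive diagonal. A small block of coordinates moves quickly to its bounds and blocks the direction of negative curvature. Meanwhile a second block keeps $\lambda_k$ large.

**Theorem 4** *There is a constant $C$ such that, for all large $n$, some problem (1) in which $Q$ has zero diagonal satisfies $\gamma_\infty\le Cn^{-9/14}$ for every run. The bound persists under all sufficiently small perturbations of $(Q,c)$. In particular, it holds for some $Q$ with negative diagonal.*

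**Proof.** Partition the coordinates into blocks $J_1,J_2,J_3$ of sizes $n_1,n_2,n_3$, where $n_1$ and $n_3$ are even, $n_1\sim n^{3/7}$ and $n_2\sim n^{5/7}$. Let $c_j\doteq-1/n_b$ for $j\in J_b$. For $b=1,3$, let $a^b$ be a vector with entries $\pm1$ on $J_b$, zero elsewhere, and $e^Ta^b=0$. Put $\zeta_b(x)\doteq(a^b)^Tx/n_b$. Let $\psi(x)$ be the squared distance from $x_{J_1}$ to the constant vectors. Define $Q$ by

$$x^TQx\doteq\kappa\left(\zeta_1^2-2\zeta_1\zeta_3-\frac{\psi}{n_1(n_1-1)}\right),\qquad\kappa\doteq\frac{1-\beta}{10}\,n^{9/14}.$$

The diagonal of $Q$ is zero, and $f_{\min}\le f(a^1+a^3)\le-\kappa/2$.

Let $\mathcal V$ consist of the vectors that are constant on each block, so that $Q\mathcal V=\{0\}$. Consider the run for $c^Tx$ on $\mathcal V$. Write $\sigma_b$ for the common value of $1/s_j^k$ on $J_b$, and drop the index $k$. By (9), we have $c+\lambda S^{-2}d=0$ and

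$$\lambda^2\beta^2=\sum_b\frac1{n_b\sigma_b^2}. \tag{10}$$

Since $\lambda_k\to0$, the run converges to $e$. This point is a strict local minimizer of $f$, and $f(e)=-3$.

An iteration increases $\sigma_b$ by $t/(\lambda n_b(1-w_b))$, where $w_b\in(0,\beta]$ is the relative decrease of the slack on $J_b$. Hence, at all times,

$$\sigma_1-1\ge(1-\beta)\frac{n_2}{n_1}(\sigma_2-1). \tag{11}$$

We have $\|x_{J_b}\|^2\ge n_b\zeta_b^2$ for $b=1,3$, and $\psi\le\|x_{J_1}\|^2$. So $Q+\lambda S^{-2}\succ0$ provided that

$$\lambda\sigma_1^2>\frac{4\kappa}{n_1^2}\qquad\text{and}\qquad\left(\kappa+\tfrac12\lambda\sigma_1^2n_1\right)\lambda n_3>\kappa^2.$$

By (10), $\lambda\sigma_1^2\ge n_1^{-1/2}$, which gives the first inequality for large $n$. For the second we use $n_3\ge n/2$ and distinguish two cases.

- If $\sigma_2\le2$, then (10) gives $\lambda n_3\ge n/(4\sqrt{n_2})>\kappa$.
- If $\sigma_2>2$, then (10) and (11) give $\frac12\lambda^2\sigma_1^2n_1n_3\ge(1-\beta)^2nn_2/(16n_1)>\kappa^2$.

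By Lemma 4, this is the only run for $f$. Thus $\gamma_\infty\le6/\kappa$. Lemma 5 gives the claim about perturbations. ■

## 6 Worst-Case Examples: General Case

In this section we show that, for general $Q$, all the iterations together improve the one-step bound on $\gamma$ by at most a factor $O((\log n)^2)$. We tie a direction of negative curvature to a few coordinates, and we drive one of their slacks to about $1/n$ while the objective decreases very little.

The mechanism is an effect of finite steps. It is known that reciprocal slacks give a simple description of the continuous AS trajectories [1], and that finite steps can drift toward the boundary [10, 12]. We lead the iterates around $m$ corners of a polygon. The corners are spaced so that each one multiplies the sum of the reciprocal slacks by a constant factor.

Let $m$ be large, let $D\doteq8m$, and let $N>(m+1)D$ be an integer. For $1\le i\le m$ and $0\le j\le m$, define

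$$\theta\doteq\left(1+\frac{\beta^2}{4\cdot10^6\,\bar t^4}\right)^{-1},\qquad\epsilon_i\doteq\frac{4\theta^{i-1}}{ND},\qquad\alpha_j\doteq\sum_{i\le j}\epsilon_i,\qquad b_j\doteq1+\sum_{i\le j}iD\epsilon_i.$$

Then $\theta\ge\frac12$ and $0\le N\alpha_j\le\frac12$. Assume $2N^2+2m+2\le n/2$. Let $\mathcal U$ be the four-dimensional subspace, with parameters $(u,y,z,a)$, whose points have the following coordinates:

- the $2m+2$ numbers $(u+\alpha_jy\pm a)/b_j$, for $0\le j\le m$;
- $N^2$ copies of $y/N$ and $N^2$ copies of $z/N$;
- $n'\ge n/2$ copies of $a$.

Extend $u,y,z,a$ to linear functions on $\Re^n$ in any way, and let

$$f\doteq-Nu-y-z-\frac n8a^2,\qquad\mathcal V\doteq\{x\in\mathcal U:a=0\}. \tag{12}$$

Then $Q\mathcal V=\{0\}$.

We first study the run for the linear objective $-Nu-y-z$ on $\mathcal V$. We usually drop the index $k$. A superscript $+$ marks the next iterate, and $\delta u,\delta y,\delta z$ are the increments. Define

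$$r_j\doteq b_j-u-\alpha_jy,\qquad\sigma_j\doteq1/r_j,\qquad w_j\doteq\sigma_j(\delta u+\alpha_j\delta y),\qquad\tau\doteq t/\lambda,$$

$$h_y\doteq(1-y/N)^{-2},\qquad h_z\doteq(1-z/N)^{-2}.$$

Thus $r_j^+=r_j(1-w_j)$, and

$$r_j-r_{j-1}=\epsilon_j(jD-y). \tag{13}$$

As long as $u,y,z\ge0$, the slack of the $j$th pair of coordinates is $r_j/b_j$, and (9) reads

$$2\sum_j\sigma_jw_j=\tau N,\qquad2\sum_j\alpha_j\sigma_jw_j+h_y\delta y=\tau,\qquad h_z\delta z=\tau. \tag{14}$$

By (3) and (4), we also have $\sum_jw_j^2\le\bar t^2$, $w_j\le\beta$ and $|\delta y|\le\bar t$. Put

$$\Lambda\doteq\sum_j\sigma_j^2,\qquad\bar\alpha\doteq\frac1\Lambda\sum_j\sigma_j^2\alpha_j,\qquad v\doteq\sum_j\sigma_j^2(\alpha_j-\bar\alpha)^2.$$

Solving (14) gives

$$w_j=\sigma_j\left((\alpha_j-\bar\alpha)\delta y+\frac{\tau N}{2\Lambda}\right),\qquad(h_y+2v)\,\delta y=\tau(1-N\bar\alpha)\in[\tau/2,\tau]. \tag{15}$$

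The objective decreases by $t\lambda\beta^2$, so

$$\lambda^2\beta^2=\frac{N^2}{2\Lambda}+\frac{(1-N\bar\alpha)^2}{h_y+2v}+\frac1{h_z}. \tag{16}$$

The quantity of interest is $E\doteq\sum_j\sigma_j$. By the first equation in (14),

$$E^+-E=\frac{\tau N}2+\sum_j\frac{\sigma_jw_j^2}{1-w_j}. \tag{17}$$

Let $\Theta_k\doteq\sum_{i<k}\tau_i$. Then $y$, $z$ and $E$ are increasing, and

$$y_k\le\Theta_k,\qquad z_k\le\Theta_k,\qquad E_k\ge E_0+N\Theta_k/2. \tag{18}$$

**Lemma 6** *The run has $u,y,z\ge0$ throughout, so (14)–(18) always hold. It converges to the point $\bar x\in\mathcal V$ with $y=z=N$ and $u=b_m-\alpha_mN$. This point is a strict local minimizer of $f$ on $\mathcal U\cap\mathcal B$, and $f(\bar x)\ge-3N$.*

**Proof.** Consider a first iterate with $u<0$, if there is one. Then (18) is valid at this iterate. Since $b_j\ge1$ and $\alpha_jy\le\frac12$,

$$\sigma_j<\frac1{b_j-\alpha_jy}\le\frac1{b_j}+2\alpha_jy.$$

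Hence $E<E_0+(m+1)y/N\le E_0+Ny/2$, which contradicts (18).

Since $\lambda_k\to0$, (16) gives $z\to N$ and $\min_jr_j\to0$. As $y$ is increasing, the run converges. Suppose the limit of $y$ is less than $N$. Let $i$ be the largest index with $r_i\to0$. By (13), the only other slack that can tend to zero is $r_{i-1}$. From (14),

$$2\sum_j(\alpha_j-\alpha_i)\sigma_jw_j+h_y\delta y=\tau(1-N\alpha_i)\to\infty.$$

Every term on the left is bounded, except possibly the one with $j=i-1$. So $r_{i-1}\to0$, and $w_{i-1}<0$ eventually. But then $r_{i-1}$ is eventually increasing, which is a contradiction. Thus $y\to N>mD$, and (13) identifies the limit as $\bar x$.

On $\mathcal U$ we have

$$f-f(\bar x)=N(b_m-u-\alpha_my-|a|)+(1-N\alpha_m)(N-y)+(N-z)+\left(N|a|-\frac n8a^2\right).$$

The four terms are nonnegative at feasible points near $\bar x$, and they all vanish only at $\bar x$. Finally, $f(\bar x)\ge-3N$ because $u\le1$ on $\mathcal U\cap\mathcal B$. ■

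The next lemma is the main estimate. It shows that $E$ becomes exponentially large in $m$ while $\Theta$ is still $O(m^2)$.

**Lemma 7** *There is a constant $C$ such that, if $m$ is large and $N\ge Cm^2$, then some index $K$ has $\Theta_K\le N/2$ and $E_K\ge\theta^{1-m}$.*

**Proof.** Let $K$ be the first index with $y_K\ge(m+\frac12)D$ or $\Theta_K>N/2$. It exists by Lemma 6. For $k<K$, (16) and (18) give

$$h_y\le4,\qquad h_z\le4,\qquad\tau\le2\bar t.$$

Divide the iterations $k<K$ into stages. Stage 1 consists of those with $y<3D/2$. For $2\le i\le m$, stage $i$ consists of those with $(i-\frac12)D\le y<(i+\frac12)D$. Since $\delta y\le\bar t\le D/2$, no stage is skipped, and the increments $\delta y$ in one stage sum to at most $2D$.

*Step 1: the slacks in stage $i$.* By (13), the smallest slack is $r_{i-1}$ or $r_i$. Call its index $p$, and put

$$\phi\doteq\frac{\epsilon_i}{\max\{r_{i-1},r_i\}},\qquad E'\doteq E-\sigma_p.$$

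For $j\notin\{i-1,i\}$, let $\eta_j$ be the distance from $\alpha_j$ to $[\alpha_{i-1},\alpha_i]$. Then $\eta_j\ge\epsilon_i/2$ and $|\alpha_j-\alpha_p|\le3\eta_j$, and (13) gives $r_j\ge\eta_jD/2$. Hence

$$\sum_{j\ne i-1,i}\sigma_j\le\frac{4m}{\epsilon_iD}=\frac1{2\epsilon_i},\qquad\epsilon_iE'\le\phi+\frac12. \tag{19}$$

Moreover, $v\le\sum_j\sigma_j^2(\alpha_j-\alpha_p)^2\le\phi^2+36m/D^2\le\phi^2+1$. So (15) gives

$$\tau\le(12+4\phi^2)\,\delta y. \tag{20}$$

*Step 2: an upper bound on the growth of $E$.* Since $\sum_j\sigma_j^2(\alpha_j-\bar\alpha)=0$, the Cauchy–Schwarz inequality gives

$$\sigma_p^4(\alpha_p-\bar\alpha)^2\le v\sum_{j\ne p}\sigma_j^2\le v\sigma_pE'.$$

Also $\sigma_j\le E'$ for $j\ne p$. Therefore $\sum_j\sigma_j^3(\alpha_j-\bar\alpha)^2\le2E'v$. Next, (14) gives $\tau N/2\le\bar t\sqrt\Lambda$, and (15) gives $2v\,\delta y\le\tau$. Using (15) and $\sum_j\sigma_j^3\le\Lambda^{3/2}$, we obtain

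$$\sum_j\sigma_jw_j^2\le4E'v\,(\delta y)^2+\frac{(\tau N)^2}{2\sqrt\Lambda}\le2E'\tau\,\delta y+\bar t\,\tau N.$$

We substitute this into (17) and use (19), (20), $\tau\le2\bar t$ and $\epsilon_iN\le4/D$. The result is

$$\epsilon_i(E^+-E)\le C_1\left(\frac{\phi^2}D+\phi+1\right)\delta y. \tag{21}$$

*Step 3: the length of the stages.* Let $R_i$ and $\bar R_i$ be the values of $\epsilon_iE$ before the first iteration and after the last iteration of stage $i$. Then $\phi\le\bar R_i$ in this stage. Along one step, each slack stays positive and grows by a factor of at most $1+\bar t$. By (13), this implies $\phi\le(1+\bar t)/|y'-iD|$ for every $y'\in[y,y^+]$. Summing over the stage,

$$\sum\phi^2\delta y\le\int_{-\infty}^\infty\min\left\{\bar R_i,\frac{1+\bar t}{|s|}\right\}^2ds=4(1+\bar t)\bar R_i. \tag{22}$$

By (21), (22) and the Cauchy–Schwarz inequality,

$$\bar R_i-R_i\le C_2\left(\bar R_i/D+\sqrt{D\bar R_i}+D\right).$$

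For large $m$, this implies $\sqrt\theta\,\bar R_i\le R_i+C_3D$. Since $R_{i+1}=\theta\bar R_i$ and $R_1\le1$, it follows that $\bar R_i\le C_4D$ for all $i$.

By (20) and (22), the values of $\tau$ in each stage sum to at most $C_5D$. Thus $\Theta_K\le8C_5m^2$. If $N\ge16C_5m^2$, then $\Theta_K\le N/2$, and so $y_K\ge(m+\frac12)D$.

*Step 4: a lower bound on the growth of $E$.* For each $i\le m$, stage $i$ contains an iteration with $y\le iD<y^+$. We show by induction that $\epsilon_iE\ge1$ at this iteration. For $i=1$ we have $y\ge D/2$, so (18) gives $E\ge ND/4=1/\epsilon_1$.

Suppose $\epsilon_iE\ge1$ at this iteration. Since $E$ is increasing, it suffices to show $\epsilon_iE^+\ge1/\theta$. This is clear if $\epsilon_iE\ge2$, so assume $\epsilon_iE<2$. Then $\phi<2$.

By (19), $\sigma_{i-1}+\sigma_i\ge1/(2\epsilon_i)$. By (13), $0\le r_i-r_{i-1}\le\epsilon_i\bar t$. Hence

$$r_{i-1}\le4\epsilon_i,\qquad r_i\le5\bar t\epsilon_i.$$

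It follows that $N^2/(2\Lambda)\le8N^2\epsilon_i^2\le1$. Then (16) gives $\tau\ge1/\lambda\ge\beta/2$, and (20) gives $\delta y\ge\beta/56$. Since

$$\epsilon_i\,\delta y=r_iw_i-r_{i-1}w_{i-1},$$

some $j\in\{i-1,i\}$ has $|w_j|\ge\beta/(560\,\bar t)$. Keeping only this term in (17), and using $1-w_j\le2\bar t$, we get

$$\epsilon_i(E^+-E)\ge\frac1{10\,\bar t^2}\left(\frac\beta{560\,\bar t}\right)^2\ge\frac1\theta-1.$$

This completes the induction. Thus $E_K\ge1/\epsilon_m\ge\theta^{1-m}$. ■

Using Lemmas 4–7, we now show that Theorem 2(c) is sharp up to a factor $\log n$.

**Theorem 5** *For every $\beta\in(0,1)$ and $\bar t\in[1,\infty)$, there is a constant $C$ with the following property. For all large $n$, there is a nonempty open set of data $(Q,c)$ on which every run satisfies*

$$\gamma_\infty\le\frac{C(\log n)^2}n.$$

*This set contains problems in which $Q$ is nondegenerate and has exactly one negative eigenvalue.*

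**Proof.** Let $m$ be the least integer with $\theta^{1-m}\ge n$. Choose $N=O(m^2)$ with $N>(m+1)D$ and as required by Lemma 7. Then $N=O((\log n)^2)$, so the construction fits in dimension $n$ when $n$ is large.

We apply Lemma 4 to (12). Let $g\in\mathcal U$ be the point with $(u,y,z,a)=(0,0,0,1)$. At a point of $\mathcal V$, the two coordinates in each pair have equal slacks. Hence $g$ is orthogonal to $S^{-2}\mathcal V$. Also $c^Tg=0$, so the orthogonality hypothesis of Lemma 4 holds. The definiteness hypothesis reduces to

$$g^T(Q+\lambda S^{-2})g=\lambda(2\Lambda+n')-n/4>0.$$

Let $K$ be as in Lemma 7. For $k<K$ we have $h_z\le4$, so (16) gives $\lambda>\frac12$ and $\lambda n'>n/4$. For $k\ge K$, (16) gives

$$2\lambda\Lambda\ge N\sqrt{2\Lambda}\ge\frac{NE}{\sqrt{m+1}}\ge E_K\ge n.$$

So the run for $f$ on $\mathcal U$ is the one just analyzed, and its subproblems and line searches have unique solutions.

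By Lemmas 5 and 6, there are an $\omega>0$ and a neighborhood of $(Q+\omega Z,c)$ on which every run of (2)–(4) has $\Delta_\infty\le4N$. We have $g\in\mathcal U\cap\mathcal B$ and $f(g)=-n/8$. After shrinking the neighborhood, we therefore have $f_{\min}\le-n/9$ on it. Hence $\gamma_\infty\le36N/n$.

The matrix $Q$ is negative semidefinite of rank one, and $g^T(Q+\omega Z)g<0$. So $Q+\omega Z$ has exactly one negative eigenvalue. Adding a small positive multiple of $I$ makes it nonsingular and keeps this property. Nondegenerate matrices are dense, so a further small perturbation proves the last claim. ■

The large penalty $\omega$ makes $f_{\max}$ large, which is why Theorem 5 is consistent with Theorem 1.

Two gaps remain. We do not know the exact power of $\log n$, between 1 and 2, in the worst case of $\gamma_\infty$ for general $Q$. Nor do we know the exact exponent, between $9/14$ and $3/4$, for $Q$ with nonpositive diagonal.
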